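\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\TV}{TV}

\begin{document}

\title{\bf Equivalence of regression curves in normal linear models: the worst-case cost of a non-zero distance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two regression curves are called equivalent if their maximal deviation $d_\infty$ is below a margin $\eps$. This paper studies how precise an experiment must be if equivalence is to be established with high probability whenever $d_\infty\le\tau\eps$, where $\tau\le 1/2$. We consider linear models with a given design and normal errors of known variance. Let $p$ be the number of parameters of the difference of the curves and $v^2$ the largest pointwise variance of its least squares estimator. The confidence band test and the constrained bootstrap test can both fail when $\eps^2/v^2$ is of order $p$. We prove that every model admits a test for which the order $\sqrt p+\tau p$ is sufficient. We also construct models with $G$-optimal designs in which every test needs the order $\sqrt p+\tau^{1+o(1)}p$, where $o(1)$ refers to $\tau\to0$ and is uniform in $p$. This determines the worst-case exponents. In particular, the rate $\sqrt p+\tau^2p$, known up to logarithms for tolerant testing in the $\ell_1$-norm, is not the worst case.
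\end{abstract}

\section{Introduction}\label{sec1}

Many studies aim to show that a difference is too small to matter. A typical example is the comparison of the dose response curves of two populations, where one wants to conclude that their maximal deviation $d_\infty$ is smaller than a margin $\eps$. Liu et al.\ (2009) and Gsteiger et al.\ (2011) base this decision on a confidence band for the difference of the curves. Dette et al.\ (2018) compare an estimate of $d_\infty$ with a quantile from a constrained parametric bootstrap, and their simulations show a considerable gain in power. The method has been extended to curves with common parameters and to multi-regional trials [see M\"ollenhoff et al.\ (2020) and Dette et al.\ (2024)]. Its theory is asymptotic for a fixed model, and does not say how much more could be gained by other tests.

In this paper we study this question from the viewpoint of sample size planning. Two populations rarely have identical curves, so we ask for high power whenever $d_\infty\le\tau\eps$, for a given fraction $\tau\le1/2$. The models are linear in the parameters, with arbitrary regression functions and covariate region. The design is given, and the errors are normal with known variances. If $v^2$ is the largest pointwise variance of the estimated difference, the ratio $L=\eps^2/v^2$ measures the precision of the experiment and grows in proportion to the number of replications. Let $L^*(p,\tau)$ be the precision that the best test needs in the worst case when the difference has at most $p$ parameters. For fixed error probabilities we prove
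\begin{equation}\label{main}
c\Big(\sqrt p+\tau p\,e^{-C\log^{2/3}(1/\tau)}\Big)\ \le\ L^*(p,\tau)\ \le\ C\big(\sqrt p+\tau p\big)
\end{equation}
for all $p\ge1$ and $0<\tau\le 1/2$. The confidence band test needs a precision of order $p$ in the worst case, and the bootstrap test needs at least as much. Their worst-case requirement can therefore be reduced by a factor of order $\min(\sqrt p,1/\tau)$. The resulting bound cannot be reduced further by any power of $1/\tau$.

In its canonical form the problem is to decide whether a norm of a normal mean vector is at most $\tau$ or at least $1$. This is known as tolerant testing and goes back to Ingster (2001). The closest work is that of Kania et al.\ (2025), who treat $\ell_q$-norms and build on results of Canonne et al.\ (2022) for discrete distributions. In our notation their rate for the $\ell_1$-norm is $\sqrt p+\tau^2p$, up to logarithmic factors. The comparison of regression curves leads to an arbitrary norm, which is determined by the model and the covariate region. For an arbitrary norm, the upper bounds known to us are $\sqrt p$ for $\tau=0$ [see Ingster and Suslina (2003)] and the bound $p$ from a confidence ball. Blanchard et al.\ (2018) show that the latter is sharp up to logarithms for general convex hypotheses. Both sides of \eqref{main} improve on these results by a power of $p$. For $\tau=p^{-1/4}$, for example, they place $L^*$ between $p^{1/2}$ and $p$, whereas \eqref{main} gives $p^{3/4+o(1)}$. The related problem of estimating the maximum of a linear model, with a free choice of the design, is studied by Maiti et al.\ (2026) and in the preprint arXiv:2612.11476.

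The upper bound rests on an inequality for posterior means that holds for every norm. Its proof reveals the data gradually, in directions that depend on the current posterior. This device is taken from stochastic localization [see Eldan (2013) and Chen and Eldan (2022)]. The lower bound uses a covariate region built from trees of lines in a finite plane. It was suggested by the fact that a minimal true certificate and a minimal false certificate of a read-once formula share exactly one variable [see Karchmer et al.\ (1993)]. The analysis combines moment matching [Lepski et al.\ (1999), Cai and Low (2011)], the orthogonal arrays of Bush (1952), and the random coding argument of Wyner (1975) and Han and Verd\'u (1993).

Section \ref{sec2} introduces the problem, and Section \ref{sec3} records what the available tests achieve. The two bounds are stated in Section \ref{sec4}, and the least favourable model is described in Section \ref{sec5}. The theorems are proved in an appendix, Section \ref{sec6}.

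\section{The precision of an equivalence trial}\label{sec2}

For the groups $\ell=1,2$ we observe
\begin{equation}\label{model}
Y_{\ell,i}=f_\ell(x_{\ell,i})^T\beta_\ell+\eta_{\ell,i},\qquad i=1,\dots,n_\ell .
\end{equation}
The dose levels $x_{\ell,i}$ are given points of a compact region $\X$ and may be repeated. The functions $f_\ell:\X\to\R^{p_\ell}$ are continuous, and both design matrices have full column rank. The errors are independent with $\eta_{\ell,i}\sim\N(0,\sigma_\ell^2)$ and known $\sigma_\ell>0$. We write $n=n_1+n_2$.

The difference $\Delta=f_1^T\beta_1-f_2^T\beta_2$ ranges over a linear space of functions. Its dimension $p\le p_1+p_2$ is called the dimension of the experiment. With $d_\infty=\max_{x\in\X}|\Delta(x)|$, the hypotheses are
\[
H_0:d_\infty\ge\eps\qquad\text{versus}\qquad H_1:d_\infty<\eps .
\]
Let $\alpha\in(0,1/2)$ and $\tau\in[0,1/2]$. A possibly randomized test $\phi$ is called an \emph{$(\alpha,\tau)$-test} if
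\begin{equation}\label{req}
\sup_{d_\infty\ge\eps}\E\phi\le\alpha\qquad\text{and}\qquad\inf_{d_\infty\le\tau\eps}\E\phi\ge1-\alpha .
\end{equation}
If $\hat\Delta$ is the difference of the two least squares fits, the \emph{precision} is
\[
L=\eps^2/v^2,\qquad v^2=\max_{x\in\X}\Var\hat\Delta(x).
\]
Dette and Schorning (2016) study designs that minimize $v^2$. We define $L^*(p,\tau)$ as the supremum of $L$ over all experiments of dimension at most $p$, and all margins, for which no $(\alpha,\tau)$-test exists.

The estimator $\hat\Delta$ has a non-singular normal distribution on the space of differences. Hence this space has a basis $a=(a_1,\dots,a_p)^T$ such that $\Delta=\eps a^T\theta$, $\hat\Delta=\eps a^T\hat\theta$ and $\hat\theta\sim\N(\theta,L^{-1}I_p)$. We denote the Euclidean norm by $|\cdot|$. From $\Var\hat\Delta(x)=v^2|a(x)|^2$ it follows that $|a(x)|\le1$, and
\begin{equation}\label{norm}
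d_\infty/\eps=\|\theta\|:=\max_{x\in\X}|a(x)^T\theta|\le|\theta| .
\end{equation}

All our examples are \emph{orthogonal experiments}. By this we mean that $\X$ lies in the unit ball of $\R^p$, that $f_1(x)=f_2(x)=x$ and $\sigma_1=\sigma_2=\sigma$, and that both groups use the same dose levels $x_1,\dots,x_{n/2}$ with
\[
\sum_i x_ix_i^T=\frac{n}{2p}\,I_p .
\]
Such a design is $G$-optimal [see Kiefer and Wolfowitz (1960)]. Here $v^2=4\sigma^2p/n$, $a(x)=x$ and $\theta=(\beta_1-\beta_2)/\eps$. In the submodel $\beta_1=-\beta_2$ the statistic $\hat\theta$ is sufficient. A lower bound for tests based on $\hat\theta$ therefore applies to all tests.

\section{Tests based on the estimated distance}\label{sec3}

For the $L^2$-distance with respect to a probability measure on $\X$ the dimension plays no role, because the mean integrated squared error of $\hat\Delta$ is at most $v^2$. The maximal deviation behaves differently.

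The confidence band test rejects $H_0$ if
\[
|\hat\Delta(x)|+z_{1-\alpha}\{\Var\hat\Delta(x)\}^{1/2}<\eps\quad\text{for all }x\in\X,
\]
where $z_{1-\alpha}$ is the standard normal quantile. It has level $\alpha$. By \eqref{norm} it rejects if $\|\theta\|\le1/2$ and $|\hat\theta-\theta|+z_{1-\alpha}L^{-1/2}<1/2$. It is thus an $(\alpha,\tau)$-test for $L\ge C_\alpha p$. Here and below $c_\alpha$ and $C_\alpha$ are positive constants that depend only on $\alpha$. The next example shows that neither of the available tests works at a smaller order in all models.

\begin{example}\label{ball}
Consider an orthogonal experiment in which $\X$ is the unit ball, so that $\|\theta\|=|\theta|$. Let $p\to\infty$, $L\le p/2$ and $|\theta|\le1$. Then $L|\hat\theta|^2$ is $\chi^2_p$-distributed with non-centrality at most $p/2$, and it lies in $(p/2,2p)$ with probability tending to one. On this event the estimated distance $\eps|\hat\theta|$ exceeds $\eps$. The power of the confidence band test therefore tends to zero, even for identical curves.

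On the same event the test of Dette et al.\ (2018), used with the known variances, resamples from the unconstrained fit. Thus $\hat\theta^*=\hat\theta+L^{-1/2}Z$ with $Z$ standard normal, and
\[
L\big(|\hat\theta^*|^2-|\hat\theta|^2\big)=|Z|^2+2\sqrt L\,\hat\theta^TZ=p+O_{\PP}(\sqrt p).
\]
The bootstrap $\alpha$-quantile exceeds the estimated distance with probability tending to one. Hence the Type I error at $|\theta|=1$ tends to one. This does not contradict the theorems of that paper, in which $p$ is fixed.
\end{example}

\section{Optimal rates for the maximal deviation}\label{sec4}

In Example \ref{ball} a $\chi^2$-test would do much better, because $\|\cdot\|$ is Euclidean. In general a vector with $\|\theta\|\le\tau$ can be longer than a vector with $\|\theta\|\ge1$, and $|\hat\theta|$ does not separate the hypotheses. Our first result shows that a saving is nevertheless possible in every model.

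\begin{theorem}\label{upper}
There is an absolute constant $C$ with the following property. Let $\alpha\in(0,1/2)$ and $\tau\in[0,1/2]$. Every experiment \eqref{model} of dimension $p$ with
\[
L\ge C\log(1/\alpha)\,\big(\sqrt p+\tau p\big)
\]
admits an $(\alpha,\tau)$-test.
\end{theorem}

The case of the $\ell_1$-norm might suggest that $\tau$ can be replaced by $\tau^2$. The second result shows that it cannot be replaced by any larger power.

\begin{theorem}\label{lower}
Let $\alpha\in(0,1/2)$. For every $p\ge1$ and $\tau\in(0,1/2]$ there are an integer $p'\in[p/2,p]$ and a compact subset $\X$ of the unit ball of $\R^{p'}$ with the following properties.
\begin{itemize}
\item[(1)] There is an orthogonal experiment on $\X$ with fewer than $2p'$ observations per group.
\item[(2)] No orthogonal experiment on $\X$ with
\[
L\le c_\alpha\Big(\sqrt p+\tau p\,\exp\{-C_\alpha\log^{2/3}(1/\tau)\}\Big)
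\]
admits an $(\alpha,\tau)$-test.
\end{itemize}
\end{theorem}

Together the theorems give \eqref{main}. In particular, for fixed $\gamma>0$ and $p\to\infty$,
\[
L^*(p,p^{-\gamma})=p^{\max(1/2,\,1-\gamma)+o(1)} .
\]

\begin{remark}\label{rem}
(a) The results can be read as a statement about margins. If the true distance is at most $d$, Theorem \ref{upper} shows that any margin
\[
\eps\ge C_\alpha\big\{d+v\,p^{1/4}+(d\,v^2p)^{1/3}\big\}
\]
can be established with probability $1-\alpha$. By Theorem \ref{lower}, the cube root term is necessary in the worst case, up to a factor $\exp\{C_\alpha\log^{2/3}(\eps/d)\}$. The corresponding guarantee for the confidence band test is of order $d+v\sqrt p$.

\smallskip
(b) Suppose that both groups have the same $p$-parameter model and variance $\sigma^2$, and use an exact $D$-optimal design with $m=n/2\ge2p$ points. Put $M=\sum_if(x_i)f(x_i)^T$ and $h(x,y)=f(x)^TM^{-1}f(y)$. Exchanging $x_i$ for $x$ multiplies $\det M$ by $(1+h(x,x))(1-h(x_i,x_i))+h(x,x_i)^2$ [see Fedorov (1972)], and this factor is at most $1$. Summation over $i$ gives $h(x,x)\le p/(m-p+1)$, so that $v^2\le8\sigma^2p/n$. Consequently
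\[
n\ge4p+C_\alpha\frac{\sigma^2}{\eps^2}\big(p^{3/2}+\tau p^2\big)
\]
observations are sufficient in every linear model.

\smallskip
(c) The lower bound remains true if the variances are unknown. The upper bound extends to an unknown common variance if $n-p_1-p_2\ge C_\alpha p$. Let $L_0$ be the bound of Theorem \ref{upper} for $\alpha/2$, and put $\hat L=L\sigma^2/\hat\sigma^2$, where $\hat\sigma^2$ is the residual mean square. Both $\hat L$ and $\hat\theta$ can be computed without knowing $\sigma$. Retain $H_0$ if $\hat L<L_0$. Otherwise add normal noise of variance $L_0^{-1}-\hat L^{-1}$ to each coordinate of $\hat\theta$, and apply the test for precision $L_0$ from the proof of Theorem \ref{upper}. Given $\hat\sigma$, the resulting variance is $(1+y)/L_0$ with $|y|\le|\sigma^2/\hat\sigma^2-1|$. For $|y|\le1/2$, Pinsker's inequality bounds the change in the rejection probability by $\sqrt p\,|y|/2$. If $C_\alpha$ is large enough, then $|\sigma^2/\hat\sigma^2-1|\le\alpha/(2\sqrt p)$ with probability at least $1-\alpha/4$. The test thus has level $\alpha$ for every $\sigma$, and satisfies \eqref{req} if $L\ge2L_0$.

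\smallskip
(d) The test in Theorem \ref{upper} is obtained from a minimax theorem. We do not claim that it is easy to compute or that the constants are of practical size. The model in Theorem \ref{lower} has many covariates, and the bound concerns its $G$-optimal designs. It does not exclude that another design does better in the same model. We also leave open whether the exponential factor in \eqref{main} can be removed.
\end{remark}

\section{A least favourable model}\label{sec5}

Let $q$ be a prime, let $1\le r\le D\le q$ be integers, and put $s=q^D$. Consider the rooted tree of depth $D$ in which the children of each inner node are indexed by the points of the plane $\F_q^2$. This tree has $s^2$ leaves.

For a vector of slopes $g\in\F_q^D$, a \emph{$g$-pattern} is obtained as follows. The root is retained. At each retained node of depth $h-1$, $h=1,\dots,D$, we choose an intercept $b\in\F_q$ and retain the $q$ children on the line $\{(y,g_hy+b):y\in\F_q\}$. The intercept may vary from node to node. Each of the $s$ retained leaves receives a sign, and the other leaves receive the value $0$. The result is a vector $\xi\in\{-1,0,1\}^{s^2}$. In a \emph{random} $g$-pattern all intercepts and signs are independent and uniform. Lines of different slopes meet in one point, so a $g$-pattern $\xi$ and a $g'$-pattern $\xi'$ satisfy
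\begin{equation}\label{meet}
|\xi^T\xi'|\le q^{\#\{h:\,g_h=g_h'\}} .
\end{equation}

The slopes will be concealed with the help of the linear space
\[
\mathcal C=\big\{(P(1),\dots,P(D)):P\in\F_q[y],\ \deg P<r\big\}.
\]
It has $q^r$ elements. By polynomial interpolation, any $r$ coordinates of a uniformly chosen element are independent and uniform. We say that a pattern has \emph{label} $z\in\F_q^D$ if it is a $g$-pattern for some $g\in z+\mathcal C$. A \emph{random pattern with label $z$} is a random $g$-pattern with $g$ uniform on $z+\mathcal C$.

Finally we join $k$ blocks. For $\mathbf z=(z_1,\dots,z_k)\in(\F_q^D)^k$ let $\X(\mathbf z)$ be the set of unit vectors
\begin{equation}\label{blocks}
(ks)^{-1/2}(\xi_1,\dots,\xi_k)\in\R^{ks^2},\qquad\xi_i\text{ a pattern with label }z_i .
\end{equation}
The covariate region is a union
\begin{equation}\label{region}
\X=\X(\mathbf z^1)\cup\dots\cup\X(\mathbf z^N).
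\end{equation}

Every such region supports an orthogonal experiment. In block $i$ use the slopes $z_i^1$, and let the intercept depend only on the depth. The $s$ possible vectors of intercepts give supports that partition the $ks^2$ coordinates into $s$ sets of size $ks$. Take $ks$ columns of a Hadamard matrix whose order is a power of two in $[ks,2ks)$, and use its rows as sign vectors on each of these sets. This gives fewer than $2ks^2$ dose levels, and $\sum_i x_ix_i^T$ is a multiple of the identity.

\begin{theorem}\label{tree}
Let $\alpha\in(0,1/2)$, $\tau\in(0,1/2]$ and $\delta=(1-2\alpha)/4$. Define
\[
\omega=q^r2^D/s,\qquad\kappa=(2qD)^{-1/2}s^{-4/r},
\]
and assume that $\omega\le\delta^3\tau/6$. For every $k\ge1$ there is a region \eqref{region} on which no orthogonal experiment with $L\le\kappa ks$ admits an $(\alpha,\tau)$-test.
\end{theorem}

The mechanism is as follows. Under the null hypothesis we take $\theta\in\X$, so that $\|\theta\|=1$. Under the alternative $\theta$ is a vector \eqref{blocks} with fresh labels. By \eqref{meet} it has $\|\theta\|=s^{-1+o(1)}$ for a suitable choice of $q$, $r$ and $D$. The two cases cannot be distinguished as long as each of the $ks$ non-zero coordinates stays somewhat below the noise level, that is, until $L$ is almost $ks=p/s$.

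\begin{small}
\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Blanchard, G., Carpentier, A. and Gutzeit, M. (2018). Minimax Euclidean separation rates for testing convex hypotheses in $\R^d$. \emph{Electronic Journal of Statistics} 12. arXiv:1702.03760.
\item Bush, K. A. (1952). Orthogonal arrays of index unity. \emph{Annals of Mathematical Statistics} 23.
\item Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Annals of Statistics} 39.
\item Canonne, C. L., Jain, A., Kamath, G. and Li, J. (2022). The price of tolerance in distribution testing. \emph{Conference on Learning Theory}.
\item Chen, Y. and Eldan, R. (2022). Localization schemes: a framework for proving mixing bounds for Markov chains. \emph{IEEE Symposium on Foundations of Computer Science}.
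\item Dette, H., Koletzko, L. and Bretz, F. (2024). Testing for similarity of dose response in multi-regional clinical trials. arXiv:2404.17682.
\item Dette, H., M\"ollenhoff, K., Volgushev, S. and Bretz, F. (2018). Equivalence of regression curves. \emph{Journal of the American Statistical Association} 113. arXiv:1505.05266.
\item Dette, H. and Schorning, K. (2016). Optimal designs for comparing curves. \emph{Annals of Statistics} 44.
\item Eldan, R. (2013). Thin shell implies spectral gap up to polylog via a stochastic localization scheme. \emph{Geometric and Functional Analysis} 23.
\item Fedorov, V. V. (1972). \emph{Theory of Optimal Experiments}. Academic Press.
\item Gsteiger, S., Bretz, F. and Liu, W. (2011). Simultaneous confidence bands for nonlinear regression models with application to population pharmacokinetic analyses. \emph{Journal of Biopharmaceutical Statistics} 21.
\item Han, T. S. and Verd\'u, S. (1993). Approximation theory of output statistics. \emph{IEEE Transactions on Information Theory} 39.
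\item Ingster, Yu. I. (2001). On testing a hypothesis which is close to a simple hypothesis. \emph{Theory of Probability and its Applications} 45.
\item Ingster, Yu. I. and Suslina, I. A. (2003). \emph{Nonparametric Goodness-of-Fit Testing Under Gaussian Models}. Springer.
\item Kania, L., Manole, T., Wasserman, L. and Balakrishnan, S. (2025). Testing imprecise hypotheses. arXiv:2510.20717.
\item Karchmer, M., Linial, N., Newman, I., Saks, M. and Wigderson, A. (1993). Combinatorial characterization of read-once formulae. \emph{Discrete Mathematics} 114.
\item Kiefer, J. and Wolfowitz, J. (1960). The equivalence of two extremum problems. \emph{Canadian Journal of Mathematics} 12.
\item Kraft, C. (1955). Some conditions for consistency and uniform consistency of statistical procedures. \emph{University of California Publications in Statistics} 2.
\item Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probability Theory and Related Fields} 113.
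\item Liu, W., Bretz, F., Hayter, A. J. and Wynn, H. P. (2009). Assessing nonsuperiority, noninferiority, or equivalence when comparing two regression models over a restricted covariate region. \emph{Biometrics} 65.
\item Maiti, A., Xu, Y. and Jamieson, K. (2026). On the power of adaptivity for $\eps$-best arm identification in linear bandits. arXiv:2605.15663.
\item M\"ollenhoff, K., Bretz, F. and Dette, H. (2020). Equivalence of regression curves sharing common parameters. \emph{Biometrics} 76.
\item \emph{Optimal-value estimation in linear bandits: geometry, randomization, and adaptivity} (2026). Preprint, arXiv:2612.11476.
\item Verd\'u, S. (2010). Mismatched estimation and relative entropy. \emph{IEEE Transactions on Information Theory} 56.
\item Wyner, A. D. (1975). The common information of two dependent random variables. \emph{IEEE Transactions on Information Theory} 21.
\end{list}
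\end{small}

\section{Appendix: Technical details}\label{sec6}

We write $\TV(P,Q)=\sup_A|P(A)-Q(A)|$. All priors have finite support, and a prior is called symmetric if it is invariant under $\theta\mapsto-\theta$.

For the upper bound let $S_t=t\theta+W_t$, where $W$ is a standard Brownian motion in $\R^p$. The vector $S_t/t\sim\N(\theta,t^{-1}I_p)$ is sufficient for the path on $[0,t]$. We write $\PP_\theta$ for the law of $S$, and $\PP_\nu$ if $\theta$ is drawn from a prior $\nu$. Define
\[
G^\nu_t(y)=\int e^{\theta^Ty-t|\theta|^2/2}\,d\nu(\theta),\qquad\mu_t^\nu=\nabla\log G_t^\nu(S_t).
\]
Then $\mu^\nu_t$ is the posterior mean for the prior $\nu$, given the path on $[0,t]$. It always lies in the convex hull of the support of $\nu$.

\begin{lemma}\label{lem1}
Let $\nu$ be a symmetric prior on $\{\|\theta\|\ge1\}$ and $\nu'$ a prior on $\{\|\theta\|\le\tau\}$. For $0<t\le p$,
\[
\E_\nu|\mu_t^\nu-\mu_t^{\nu'}|^2\ge\frac{t}{8p}-2\tau .
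\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem1}:}
For each support point of $\nu$ choose $u=u(\theta)\in\{\pm a(x):x\in\X\}$ with $u^T\theta\ge1$, in such a way that $u(-\theta)=-u(\theta)$. Put $w=\theta-u$. Since $|u|\le1$,
\begin{equation}\label{gap}
|\theta|^2-|w|^2=2u^T\theta-|u|^2\ge1 .
\end{equation}
For a distribution $\pi$ on the support of $\nu$ define
\[
\Psi(\pi)=|\E_\pi\theta|^2-|\E_\pi w|^2=2(\E_\pi u)^T\E_\pi\theta-|\E_\pi u|^2 .
\]
By symmetry $\Psi(\nu)=0$. We shall reveal a part of the data in such a way that $\Psi$, evaluated at the posterior, grows on average.

\smallskip
\emph{Step 1: choice of directions.} We claim that for every $\pi$ there is a possibly empty orthonormal system $(e_i)_{i\in I}$ in $\R^p$ with
\begin{equation}\label{drift}
\Gamma(\pi):=\sum_{i\in I}\Big(|\Cov_\pi(\theta,e_i^T\theta)|^2-|\Cov_\pi(w,e_i^T\theta)|^2\Big)\ge\frac{(1-\Psi(\pi))_+^3}{4p}.
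\end{equation}
Let $e_i$ be orthonormal eigenvectors of $\Cov_\pi(\theta)$ for its positive eigenvalues $\lambda_i$. The variables $\zeta_i=\lambda_i^{-1/2}e_i^T(\theta-\E_\pi\theta)$ are centered and orthonormal in $L^2(\pi)$, and $\E_\pi[\theta\zeta_i]=\sqrt{\lambda_i}\,e_i$. Put
\[
b_i=\E_\pi[u\zeta_i],\qquad\rho_i=\lambda_i-|\E_\pi[w\zeta_i]|^2=\lambda_i-|\sqrt{\lambda_i}\,e_i-b_i|^2\le2\sqrt{\lambda_i}\,|b_i| .
\]
We apply Bessel's inequality to the coordinates of $u$ and of $w-\E_\pi w$. Together with \eqref{gap} it gives
\[
\sum_i|b_i|^2\le1,\qquad\sum_i\rho_i\ge\tr\Cov_\pi(\theta)-\tr\Cov_\pi(w)\ge1-\Psi(\pi).
\]
Take $I=\{i:\rho_i>0\}$. The $i$th term in \eqref{drift} equals $\lambda_i\rho_i$, and $\rho_i^3\le4\lambda_i\rho_i|b_i|^2$ for $i\in I$. H\"older's inequality with three equal exponents yields
\[
\Big(\sum_{i\in I}\rho_i\Big)^3\le\Big(\sum_{i\in I}4\lambda_i\rho_i\Big)\Big(\sum_{i\in I}|b_i|^2\Big)\,\#I\le4p\,\Gamma(\pi).
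\]
This proves \eqref{drift}. The eigenvectors can be chosen as Borel functions of $\pi$.

\smallskip
\emph{Step 2: one observation.} Let $0<h\le1$ and $\theta\sim\pi$. Suppose that we observe $he_i^T\theta+\sqrt h\,Z_i$ for $i\in I$, with independent standard normal $Z_i$. The posterior is $\pi'(\vartheta)\propto\pi(\vartheta)e^{H(\vartheta)}$, where
\[
H(\vartheta)=\sqrt h\sum_{i\in I}Z_i\,e_i^T\vartheta+O(h).
\]
Here and below the constants depend on $p$ and on the support of $\nu$, but not on $\pi$. Let $\varphi$ be one of the functions $\theta$ and $w$. The map $y\mapsto\E_\pi[\varphi e^{yH}]/\E_\pi[e^{yH}]$ has derivative $\Cov_\pi(\varphi,H)$ at $0$. Its second derivative is a third central moment and is bounded by $8\max|\varphi|\max|H|^2$. Therefore
\[
\E_{\pi'}\varphi-\E_\pi\varphi=\sqrt h\sum_{i\in I}Z_i\Cov_\pi(\varphi,e_i^T\theta)+O\big(h(1+|Z|^2)\big).
\]
The left-hand side has mean zero, so its mean squared length is $\E|\E_{\pi'}\varphi|^2-|\E_\pi\varphi|^2$. Subtracting the results for $\theta$ and $w$ gives
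\begin{equation}\label{onestep}
\E\Psi(\pi')=\Psi(\pi)+h\Gamma(\pi)+O(h^{3/2}).
\end{equation}

\smallskip
\emph{Step 3: iteration.} Let $h=t/m$ and $\pi_0=\nu$. For $j=0,\dots,m-1$ reveal the increment $S_{(j+1)h}-S_{jh}$ only in the directions that Step 1 assigns to $\pi_j$. Let $\pi_{j+1}$ be the posterior given everything revealed so far, and put $\psi_j=\E_\nu\Psi(\pi_j)$. By \eqref{drift}, \eqref{onestep} and Jensen's inequality,
\[
\psi_0=0,\qquad\psi_{j+1}\ge\psi_j+\frac{h(1-\psi_j)_+^3}{4p}-O(h^{3/2}).
\]
Either some $\psi_j$ is at least $1/8\ge t/(8p)$, or $\psi_m\ge(7/8)^3t/(4p)-O(m^{-1/2})$. Since $(7/8)^3>1/2$, for large $m$ there is in both cases an index $j\le m$ with $\psi_j\ge t/(8p)$.

For this index put $\bar u=\E_{\pi_j}u$. This vector lies in the convex hull of the vectors $\pm a(x)$, so that $\bar u^T\mu_t^{\nu'}\le\|\mu_t^{\nu'}\|\le\tau$. It is a function of the revealed data and hence of the path on $[0,t]$. Therefore
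\[
\E_\nu[\bar u^T\mu^\nu_t]=\E_\nu[\bar u^T\theta]=\E_\nu[\bar u^T\E_{\pi_j}\theta].
\]
We conclude that
\[
\E_\nu|\mu_t^\nu-\mu_t^{\nu'}|^2\ge\E_\nu\big[2\bar u^T(\mu_t^\nu-\mu_t^{\nu'})-|\bar u|^2\big]\ge\psi_j-2\tau ,
\]
which proves the lemma. \hfill$\Box$

\medskip
Lemma \ref{lem1} implies that a Kullback--Leibler divergence is large. This could be caused by rare events, and the next lemma is the first step towards a statement in probability. Put
\[
T=128\sqrt p+64\tau p .
\]

\begin{lemma}\label{lem2}
Let $\nu$ and $\nu'$ be as in Lemma \ref{lem1}, and assume $T\le p$. There are $t\in[T,2T]$ and a support point $\theta$ of $\nu$ such that
\[
\PP_\theta\big(G_t^\nu(S_t)/G_t^{\nu'}(S_t)\ge e^{128}\big)\ge15/16 .
\]
\end{lemma}

\paragraph{Proof of Lemma \ref{lem2}:}
Let $U_t=\log(G_t^\nu(S_t)/G_t^{\nu'}(S_t))$ and $K(t)=\E_\nu U_t$. We use the identity
\begin{equation}\label{verdu}
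K(t)=\frac12\int_0^t\E_\nu|\mu_y^\nu-\mu_y^{\nu'}|^2\,dy
\end{equation}
[see Verd\'u (2010)]. It also follows from Girsanov's theorem: under the two priors $S$ is a diffusion with the bounded drifts $\mu^\nu$ and $\mu^{\nu'}$, and $e^{U_t}$ is the likelihood ratio of the paths on $[0,t]$. The integrand in \eqref{verdu} is continuous. Lemma \ref{lem1} gives
\[
K(T)\ge\frac{T^2}{32p}-\tau T\ge\frac{T^2}{64p}\ge256 .
\]
Since $K$ is non-decreasing, the mean value theorem for $1/K$ provides a $t\in[T,2T]$ with $K'(t)\le K(t)^2/(256\,T)$.

Under $\PP_\theta$ we have $S_t\sim\N(t\theta,tI_p)$, and the gradient of $U_t$ as a function of $S_t$ is $\mu_t^\nu-\mu_t^{\nu'}$. The Gaussian Poincar\'e inequality gives $\Var_\theta U_t\le t\,\E_\theta|\mu_t^\nu-\mu_t^{\nu'}|^2$. Hence
\[
\int\Var_\theta U_t\,d\nu(\theta)\le2tK'(t)\le K(t)^2/64 ,
\]
and by the Cauchy--Schwarz inequality
\[
\int\Big(\E_\theta U_t-4\sqrt{\Var_\theta U_t}\Big)\,d\nu(\theta)\ge K(t)/2\ge128 .
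\]
The integrand is at least $128$ at some support point. At this point Chebyshev's inequality gives the assertion. \hfill$\Box$

\paragraph{Proof of Theorem \ref{upper}:}
We first show that precision $64T$ is sufficient for both error probabilities to be at most $1/4$. If $T>p$, then $\PP(|\hat\theta-\theta|\ge1/4)\le16p/(64T)\le1/4$, and by \eqref{norm} we may reject when $\|\hat\theta\|<3/4$.

Now let $T\le p$. Let $\nu_0$ and $\nu_1$ be symmetric priors on $\{\|\theta\|\ge1\}$ and $\{\|\theta\|\le\tau\}$, respectively. Define
\[
\Lambda_t=G_t^{\nu_0}(S_t)/G_t^{\nu_1}(S_t),\qquad A=\Big\{\max_{t\le2T}\Lambda_t\ge16\Big\}.
\]
Under $\PP_{\nu_1}$ the process $\Lambda$ is a non-negative martingale starting at $1$, so $\PP_{\nu_1}(A)\le1/16$.

Let $B$ be the set of support points of $\nu_0$ with $\PP_\theta(A)<15/16$. It is symmetric, because $\Lambda_t$ is an even function of $S_t$. Suppose that $\nu_0(B)\ge1/16$, and put $\nu=\nu_0(\cdot\mid B)$. Then $G_t^{\nu_0}\ge G_t^\nu/16$. Lemma \ref{lem2}, applied to $\nu$ and $\nu_1$, yields a point $\theta\in B$ with $\PP_\theta(A)\ge15/16$, which is a contradiction. Thus $\nu_0(B)<1/16$ and $\PP_{\nu_0}(A)\ge(15/16)^2>7/8$.

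By sufficiency, the laws of $S_{2T}$ under $\nu_0$ and $\nu_1$ have total variation distance at least $13/16$. The same bound holds without the symmetry assumption. Indeed, multiplying the observation by an independent random sign symmetrizes both priors and cannot increase the distance.

We now use Le Cam's minimax theorem [see Kraft (1955), Theorem 5]. It states that, for families $\mathcal P_0$ and $\mathcal P_1$ dominated by a $\sigma$-finite measure,
\[
\inf_\phi\Big\{\sup_{P\in\mathcal P_0}\E_P\phi+\sup_{P\in\mathcal P_1}\E_P(1-\phi)\Big\}=1-\inf\TV(P_0,P_1),
\]
where $P_j$ ranges over the finite mixtures of members of $\mathcal P_j$. In our case the right-hand side is at most $3/16$. Hence there is a test with both errors at most $1/4$ at precision $2T$. Such a test exists at every larger precision too, since noise can be added.

Finally let $m=\lceil8\log(1/\alpha)\rceil\le10\log(1/\alpha)$ and $L\ge64Tm$. The mean of a normal sample is sufficient, so we can generate from $\hat\theta$, by randomization, $m$ independent observations of precision $64T$. Apply the test to each of them and follow the majority. By Hoeffding's inequality both errors are at most $e^{-m/8}\le\alpha$. \hfill$\Box$

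\medskip
For the lower bounds we use a standard formula. Let $\xi$ and $\xi'$ be independent bounded random vectors, and let $Z$ be an independent standard normal vector with law $\gamma$. If $Q$ and $Q'$ are the laws of $\sqrt y\,\xi+Z$ and $\sqrt y\,\xi'+Z$, then
\begin{equation}\label{inner}
\int\frac{dQ}{d\gamma}\frac{dQ'}{d\gamma}\,d\gamma=\E e^{y\xi^T\xi'}=\sum_{j\ge0}\frac{y^j}{j!}\big\langle\E\xi^{\otimes j},\E\xi'^{\otimes j}\big\rangle .
\end{equation}

\begin{lemma}\label{lem3}
In the notation of Section \ref{sec5}, let $Q_z$ be the law of $\sqrt\kappa\,\xi+Z$, where $\xi$ is a random pattern with label $z$. Then $\TV(Q_z,Q_{z'})\le s^{-3}$ for all $z,z'\in\F_q^D$.
\end{lemma}

\paragraph{Proof of Lemma \ref{lem3}:}
Let $M_j(z)=\E\xi^{\otimes j}$. We first show that $M_j(z)$ does not depend on $z$ for $j\le2r$. Because of the random signs, a mixed moment vanishes unless each leaf occurs in it an even number of times. In that case it is the probability that a given set of at most $r$ leaves is retained.

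For fixed slopes $g$ this probability is a product over the inner nodes that are ancestors of these leaves. The factor of a node is the probability that its line contains all children leading to the given leaves. If there is only one such child, the factor is $1/q$ for every slope. At most $r-1$ nodes have more than one such child. The product therefore depends on at most $r-1$ coordinates of $g$. These coordinates are independent and uniform for every label $z$, which proves the claim.

To bound the higher moments, let $\xi$ and $\xi'$ be independent random $g$-patterns with the same $g$. Let $V_h$ be the number of nodes of depth $h$ retained by both. Two parallel lines either coincide or are disjoint. Thus $(V_h)$ is a Galton--Watson process in which a node has $q$ children with probability $1/q$, and none otherwise. The product $\xi^T\xi'$ is a sum of $V_D$ independent signs. In particular
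\[
m_j:=\E(\xi^T\xi')^j=|\E\xi^{\otimes j}|^2
\]
does not depend on $g$, and $|M_j(z)|^2\le m_j$ by convexity.

Put $\kappa_0=(2qD)^{-1/2}$ and $y_0=\kappa_0^2/2=1/(4qD)$, and define $y_h=\log\E e^{y_0V_h}$. Conditioning on the first generation gives $e^{y_{h+1}}=1+(e^{qy_h}-1)/q$. Since $e^x\le1+x+x^2$ on $[0,1]$, we have $y_{h+1}\le y_h(1+qy_h)$ whenever $qy_h\le1$. By induction,
\[
y_h\le y_0\big(1+\tfrac1{2D}\big)^h\le2y_0\qquad(h\le D).
\]
It follows that
\[
\sum_{j\ge0}\frac{\kappa_0^j}{j!}m_j=\E(\cosh\kappa_0)^{V_D}\le\E e^{y_0V_D}\le2 .
\]
The Cauchy--Schwarz inequality and \eqref{inner} now yield
\[
4\TV(Q_z,Q_{z'})^2\le\sum_{j>2r}\frac{\kappa^j}{j!}|M_j(z)-M_j(z')|^2\le8\Big(\frac\kappa{\kappa_0}\Big)^{2r}=8s^{-8}.
\]
As $s\ge2$, the lemma follows. \hfill$\Box$

\paragraph{Proof of Theorem \ref{tree}:}
Since noise can be added, it is enough to treat $L=\kappa ks$. Note that $1/s\le\omega\le\delta$. Put
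\[
N=\lceil\delta^{-2}e^{k/s}\rceil\le2\delta^{-2}e^{k\omega},
\]
and draw $\mathbf z^1,\dots,\mathbf z^N$ independently and uniformly. Let $\nu_{\mathbf z}$ be the law of the vector \eqref{blocks} when the $\xi_i$ are independent random patterns with labels $z_i$. We compare the prior $\nu_0=N^{-1}\sum_j\nu_{\mathbf z^j}$ with the average $\nu_1$ of $\nu_{\mathbf z}$ over all $\mathbf z$. The prior $\nu_0$ is supported on $\X$, which consists of unit vectors, so $\|\theta\|=1$ under $\nu_0$.

\smallskip
\emph{Step 1: the priors are hard to distinguish.} Under $\nu_{\mathbf z}$ the vector $\sqrt L\,\hat\theta$ has the law $Q_{\mathbf z}=Q_{z_1}\otimes\dots\otimes Q_{z_k}$. Its laws under $\nu_0$ and $\nu_1$ are therefore
\[
P_0=\frac1N\sum_{j=1}^NQ_{\mathbf z^j},\qquad P_1=\bar Q^{\otimes k},\qquad\text{where }\bar Q=\frac1s\sum_{z\in\F_q^D}Q_z .
\]
The density $R_z=dQ_z/d\bar Q$ is at most $s$, and $y\log y\le s(y-1)$ for $1\le y\le s$. By Lemma \ref{lem3},
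\[
\int(\log R_z)_+\,dQ_z\le s\int(R_z-1)_+\,d\bar Q=s\TV(Q_z,\bar Q)\le s^{-2}.
\]
For the product density $R_{\mathbf z}=dQ_{\mathbf z}/dP_1$, Markov's inequality gives
\[
Q_{\mathbf z}\big(\log R_{\mathbf z}>k/s\big)\le1/s .
\]
Write $R_{\mathbf z}=R'_{\mathbf z}+R''_{\mathbf z}$ with $R'_{\mathbf z}=R_{\mathbf z}1\{R_{\mathbf z}\le e^{k/s}\}$. Then $\int(R'_{\mathbf z})^2dP_1\le e^{k/s}$ and $\int R''_{\mathbf z}\,dP_1\le1/s$. The average of $R_{\mathbf z}$ over all $\mathbf z$ is identically $1$. We center both parts at their averages, and bound the first by its variance and the second by the triangle inequality. With the expectation taken over $\mathbf z^1,\dots,\mathbf z^N$, this gives
\begin{equation}\label{cover}
\E\TV(P_0,P_1)=\frac12\,\E\int\Big|\frac1N\sum_jR_{\mathbf z^j}-1\Big|\,dP_1\le\frac12\sqrt{\frac{e^{k/s}}N}+\frac1s\le2\delta .
\end{equation}

\smallskip
\emph{Step 2: the distance is small under $\nu_1$.} For $z\in\F_q^D$ define
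\[
\chi(z)=s^{-1}\max_{c\in\mathcal C}q^{\#\{h:\,z_h=c_h\}}\in[0,1].
\]
By \eqref{meet} and the linearity of $\mathcal C$, any two patterns with labels $z$ and $z'$ satisfy $|\xi^T\xi'|\le s\chi(z-z')$. For uniform $z$, bounding the maximum by the sum shows that
\[
\E\chi(z)\le s^{-1}q^r(2-1/q)^D\le\omega .
\]
Every $\theta\in\X(\mathbf z)$ satisfies
\[
\|\theta\|=\max_{x\in\X}|x^T\theta|\le\frac1k\max_{j\le N}J_j,\qquad J_j=\sum_{i=1}^k\chi(z_i-z_i^j).
\]
Let $\mathbf z$ be uniform and independent of $\mathbf z^1,\dots,\mathbf z^N$. Then $J_j$ is a sum of $k$ independent variables in $[0,1]$ with means at most $\omega$. As $e^y\le1+2y$ on $[0,1]$, we have $\E e^{J_j}\le e^{2k\omega}$. Markov's inequality for $e^{J_j}-1$ gives
\begin{equation}\label{small}
\E\,\nu_1(\|\theta\|>\tau)\le N\,\frac{e^{2k\omega}-1}{e^{k\tau}-1}\le\frac2{\delta^2}\,\frac{e^{3k\omega}-1}{e^{k\tau}-1}\le\frac{6\omega}{\delta^2\tau}\le\delta .
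\end{equation}
The third inequality uses $3\omega\le\tau$ and the convexity of the exponential function.

\smallskip
By \eqref{cover} and \eqref{small} we can fix $\mathbf z^1,\dots,\mathbf z^N$ such that
\[
\TV(P_0,P_1)+\nu_1(\|\theta\|>\tau)\le3\delta .
\]
An $(\alpha,\tau)$-test would satisfy $\E_{P_0}\phi\le\alpha$ and $\E_{P_1}\phi\ge1-\alpha-\nu_1(\|\theta\|>\tau)$. This implies $4\delta=1-2\alpha\le3\delta$, which is impossible. \hfill$\Box$

\paragraph{Proof of Theorem \ref{lower}:}
The term $\sqrt p$ comes from the classical detection argument [see Ingster and Suslina (2003)]. Let $\X$ be the unit ball of $\R^p$, for which the coordinate vectors give an orthogonal experiment. Compare $\theta=0$ with the uniform prior on $\{\pm p^{-1/2}\}^p$. By \eqref{inner} the total variation distance is at most
\[
\tfrac12\big(\cosh(L/p)^p-1\big)^{1/2}\le\tfrac12\big(e^{L^2/(2p)}-1\big)^{1/2}.
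\]
For $L\le c_\alpha\sqrt p$ this is smaller than $1-2\alpha$, and no $(\alpha,\tau)$-test exists.

Next we choose the parameters in Theorem \ref{tree}. Let $y=\max\{y_*,\log(6/(\delta^3\tau))\}$, where $y_*$ is a large absolute constant. Put $r=\lceil y^{1/3}\rceil$, and choose a prime $q\in[e^r,4e^r]$ by Bertrand's postulate. Let $D$ be the smallest integer with
\[
D\log(q/2)\ge y+r\log q .
\]
Then $\omega=q^r(2/q)^D\le e^{-y}\le\delta^3\tau/6$. Since $D\sim y^{2/3}$ as $y\to\infty$, we have $r\le D\le q$ if $y_*$ is large enough. Moreover,
\begin{align*}
\log s&\le y+(r+1)\log q+D\log2=y+O(y^{2/3}),\\
\log(1/\kappa)&=\tfrac12\log(2qD)+4r^{-1}\log s=O(y^{2/3}).
\end{align*}
The number $y$ exceeds $\log(1/\tau)$ by at most a constant depending on $\alpha$, and $\log(1/\tau)\ge\log2$. For a suitable $C_\alpha$ we therefore have
\[
\kappa/s\ge\tilde\tau:=\tau\exp\{-C_\alpha\log^{2/3}(1/\tau)\}.
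\]

If $\tilde\tau p\le\sqrt p$, the unit ball proves the theorem with $p'=p$. Otherwise $p/s\ge\tilde\tau p>\sqrt p$, so that $p>s^2$. In this case take $k=\lfloor p/s^2\rfloor$, $p'=ks^2\in[p/2,p]$ and the region from Theorem \ref{tree}. Assertion (1) was verified in Section \ref{sec5}. Assertion (2) follows from
\[
\kappa ks=\kappa p'/s\ge\tilde\tau p/2\ge(\sqrt p+\tilde\tau p)/4 .
\]
This completes the proof. \hfill$\Box$

\end{document}
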